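\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\eqdef}{\triangleq}
\DeclareMathOperator{\ccap}{\mathsf{cap}}

\begin{document}

\title{On Optimal Sequences of Coloring Channels\\ over a Limited Alphabet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A coloring channel keeps the letters of a prescribed set and deletes the rest. We ask for the largest capacity of $t$ coloring channels, each keeping $k$ letters, when the alphabet has only $q$ letters. For large $t$, we find the exact maximum and the unique optimal sequence for all but an $O(1/k+\ln\ln t/\ln t)$ fraction of the alphabet sizes between $tk/3$ and $tk$. The optimum is a sunflower with at most one further letter shared by some of the channels. For fixed $k$ and large $t$, a uniform sunflower with core size $a$ is optimal over the letters it uses if and only if $3a<2k$. For smaller alphabets, when $q\leq tk/2$ and $\rho=q^2/(tk^2)$ is large, the maximum growth rate of the number of outputs is about $q/\ln\rho$, and we determine it up to an additive error of $O(q/\rho+\rho/\ln^2\rho)$.
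\end{abstract}

\begin{IEEEkeywords}
Coloring channel, capacity, sequence reconstruction, sunflower, independence polynomial
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{C}{oloring} channels were proposed by Bariffi, Wachter-Zeh, and Yaakobi~\cite{BWY} as a model for reading a protein in which only some kinds of amino acids carry a marker. Such a channel is specified by a set of letters, and it outputs the subsequence of the input formed by those letters. Several channels give several views of one input, but these need not determine it. For instance, under the channels $\{\mathrm{s},\mathrm{a},\mathrm{t}\}$ and $\{\mathrm{s},\mathrm{l},\mathrm{t}\}$, both ``salt'' and ``slat'' produce the outputs ``sat'' and ``slt''. This is a deterministic relative of Levenshtein's reconstruction problem~\cite{Lev}, and its capacity is the largest asymptotic rate of a code whose codewords all have different outputs.

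Yu and Schwartz~\cite{YS} computed the capacity of uniform sunflowers, of two intersecting sets, and of paths. They proved that the capacity is a function of the pairs graph, and that an irreducible sequence of $t$ channels whose pairs graph has clique number $k$ has capacity at most $\log_q(kte)$~\cite[Th.~11]{YS}. Two later papers~\cite{BCWY,YGS} expressed the capacity of any given sequence through a root of the independence polynomial of that graph. The formula does not say which sequence is best. We write $\lambda(q,k,t)$ for the largest growth rate, $q^{\ccap(\cI)}$, of a sequence $\cI$ of $t$ channels of size $k$ over $q$ letters.

Bariffi, Cohen, Wachter-Zeh, and Yaakobi~\cite{BCWY} studied this maximum when letters are in unlimited supply. They lowered the bound $kte$ to $kt/2$ for $t\geq4$, gave a further bound in terms of sunflowers with a real core size, and conjectured that a uniform sunflower is always optimal, which they proved for $t\leq3$ and for $k=2$. They left the case of a limited alphabet open. That case is Problem~1 of Yu, Ge, and Schwartz~\cite{YGS}, who solved it for $k=2$ (using~\cite{Gub}), for $t\leq3$, for fixed $k$ and certain $q=O(\sqrt t)$, and for $q\geq1+(k-1)t$ when $t\geq\max\{2^{14},2^{k-1}\}$. For $\sqrt t\ll q\leq(k-1)t$, their general estimate~\cite[Th.~12, Cor.~1]{YGS} places $\lambda(q,k,t)$ between $(q-1)/\ln(q-1)$ and the trivial bound $q$. We know of no earlier exact values in this range for $k\geq3$ and large $t$.

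Our main contribution is an exact solution in the upper part of this range. We define \emph{extended sunflowers}, which interpolate between uniform sunflowers of consecutive core sizes. Theorem~\ref{th:main} shows that, under two conditions on its parameters, an extended sunflower is the unique optimal sequence over the letters it uses. The conditions require $t$ to exceed an absolute constant, but allow $k$ to be arbitrarily large. They hold for all but an $O(1/k+\ln\ln t/\ln t)$ fraction of the alphabet sizes between $tk/3$ and $tk$. For these sizes, the bound of~\cite[Th.~11]{YS} is replaced by the best possible one. We also show that the fraction $1/3$ is a true threshold for this structure.

Our second contribution concerns smaller alphabets. When $q\leq tk/2$ and $\rho=q^2/(tk^2)$ is large, Theorem~\ref{th:small} determines $\lambda(q,k,t)$, which is then about $q/\ln\rho$, up to an additive error of $O(q/\rho+\rho/\ln^2\rho)$. Under one more condition the error is $O(q/\rho)$.

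Both proofs bound the growth rate by an exponential sum over the letters of large degree. A sum of this kind appears in the proof of~\cite[Th.~11]{YGS}, and we handle the letters of small degree by the usual induction behind the local lemma~\cite{She,SS}. The new step is to charge each letter for the channel space it occupies. This shows that room for extra letters of large degree can be made only at a greater loss to the leading ones.

The paper is organized as follows. Section~\ref{sec:prelim} fixes notation and recalls the capacity formula. Section~\ref{sec:exact} contains the exact results, and Section~\ref{sec:bounds} the bounds for smaller alphabets. Section~\ref{sec:conc} gives a summary and lists the cases we leave open.

\section{Preliminaries}
\label{sec:prelim}

Let $\Sigma=[q]\eqdef\{1,\dots,q\}$. For a real number $y$, let $y^+\eqdef\max\{y,0\}$ and $y^-\eqdef\max\{-y,0\}$. The constants implied by $O(\cdot)$, $\Omega(\cdot)$, and $\Theta(\cdot)$ are absolute unless we say otherwise.

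A \emph{coloring channel} is a set $I\subseteq\Sigma$. On input $\bx\in\Sigma^n$ it outputs the sequence $\bx_I$ obtained by deleting the letters outside $I$. The \emph{capacity} of $\cI=(I_1,\dots,I_t)$ is
\[
\ccap(\cI)\eqdef\limsup_{n\to\infty}\frac1n\log_q\bigl|\{(\bx_{I_1},\dots,\bx_{I_t}):\bx\in\Sigma^n\}\bigr|.
\]
All channels have size $k\geq2$. We let $\lambda(q,k,t)$ be the maximum of $q^{\ccap(\cI)}$, and call $\cI$ \emph{optimal} if it attains this maximum. Adding or enlarging channels cannot lower the capacity, so allowing fewer or smaller channels gives the same maximum.

The \emph{pairs graph} $P_\cI$ has vertex set $\Sigma$, and two letters are adjacent if some channel contains both. We write $\Gamma(v)$ for the set of neighbors of $v$, and $r(v)$ for the number of channels containing $v$. Thus $\deg v\leq(k-1)r(v)$, and the degrees sum to at most $tk^2$.

For a graph $G$, define $\mu_G(z)\eqdef\sum_S(-z)^{|S|}$, where $S$ ranges over the independent sets of $G$, including the empty set. By the formula of Cartier and Foata~\cite{CF}, $1/\mu_G(z)$ is the generating function for words over the vertices of $G$, counted up to exchanges of consecutive non-adjacent letters. The growth rate of this count, $\lambda(G)$, is the reciprocal of the smallest positive root of $\mu_G$. Adding vertices or edges cannot lower the count, so $\lambda(G)\leq\lambda(G')$ when $G$ is a subgraph of $G'$.

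\begin{theorem}[{\cite[Th.~IV.13]{BCWY}, \cite[Th.~4]{YGS}}]
\label{th:formula}
For every sequence $\cI$ of coloring channels, $q^{\ccap(\cI)}=\lambda(P_\cI)$.
\end{theorem}

The cited statements omit the letters that lie in no channel. Such a letter multiplies $\mu_{P_\cI}$ by $1-z$, and changes neither side.

\section{Exact Maximum Capacity}
\label{sec:exact}

We first develop two tools that apply to any sequence $\cI$, and then use them to prove that extended sunflowers are optimal.

\subsection{Letters of small degree}

Fix $0<z\leq1/10$, and a set $B\subseteq\Sigma$ such that $z\deg x\leq1/10$ for all $x\in B$. For $W\subseteq B$, let $\mu(W)$ be the value at $z$ of the polynomial of the subgraph of $P_\cI$ induced by $W$.

\begin{lemma}
\label{lem:ratio}
For all $x\in W\subseteq B$ we have $\mu(W)>0$ and
\[
\ln\frac{\mu(W-x)}{\mu(W)}=z+O\bigl(z^2(1+\deg x)\bigr).
\]
Moreover, this ratio does not increase when $z$ is decreased.
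\end{lemma}
\begin{IEEEproof}
We show by induction on $|W|$ that $\mu(W)>0$, and that the ratio is monotone in $z$ and lies in $[1,1/(1-2z)]$. Splitting the independent sets according to whether they contain $x$ gives
\[
\frac{\mu(W)}{\mu(W-x)}=1-z\theta,\qquad
\theta\eqdef\frac{\mu((W-x)\setminus\Gamma(x))}{\mu(W-x)}.
\]
Here $\theta$ is a product of at most $\deg x$ ratios for smaller sets. Hence it is monotone in $z$, and $1\leq\theta\leq e^{3z\deg x}<2$. This completes the induction, and $\theta=1+O(z\deg x)$ gives the estimate.
\end{IEEEproof}

For $v\notin B$, define $R(v)\eqdef\mu(B\setminus\Gamma(v))/\mu(B)$. Removing the neighbors of $v$ one at a time, we get from Lemma~\ref{lem:ratio} that
\begin{equation}
\label{eq:crude}
\ln R(v)=z|\Gamma(v)\cap B|+O(z^2tk^2).
\end{equation}

\begin{lemma}
\label{lem:sum}
If $\sum_{v\notin B}R(v)<1/z$, then $\lambda(P_\cI)<1/z$.
\end{lemma}
\begin{IEEEproof}
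Let $G$ be obtained from $P_\cI$ by joining every two letters outside $B$. Then $\mu_G(z)=\mu(B)\bigl(1-z\sum_{v\notin B}R(v)\bigr)>0$. By Lemma~\ref{lem:ratio}, both factors stay positive when $z$ is decreased. Thus $\lambda(P_\cI)\leq\lambda(G)<1/z$.
\end{IEEEproof}

\subsection{The cost of a letter}

A channel that holds $h$ letters of large degree has room for $k-h$ others, each of which takes up a fraction $1/(k-h)$ of that room. This motivates the following definition.

\begin{definition}
Let $c(0)\eqdef0$, and for an integer $h\geq1$ let
\[
c(h)\eqdef\min\sum_{j}\frac1{k-h_j},
\]
where the minimum is over all partitions $h=h_1+\dots+h_r$ into any number of integer parts $1\leq h_j\leq k-1$.
\end{definition}

\begin{lemma}
\label{lem:cost}
The function $c$ has the following properties.
\begin{enumerate}
\item For $h\geq1$ we have $1\leq k^2(c(h+1)-c(h))\leq18$. Hence $h\leq k^2c(h)=O(h+k)$.
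\item Let $0\leq h<2k/3$ and $r\geq2$. If $0\leq h_1,\dots,h_r\leq k-1$ have sum at least $h$, then
\[
\sum_{j=1}^r\frac1{k-h_j}-\frac1{k-h}\geq\frac{r(2k-3h)}{9k^2}.
\]
In particular, $c(h)=1/(k-h)$ for $1\leq h<2k/3$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
In an optimal partition of $h+1$, lowering a part by one (and deleting it if it becomes zero) saves at least $1/k^2$. For the upper bound, take an optimal partition of $h$ with as many parts as possible. A part with $3h_j\geq2k$ satisfies $h_j\geq2$ and $k-\lceil h_j/2\rceil\geq2(k-h_j)$, so splitting it evenly would not raise the sum. Hence $k-h_1>k/3$. If $k-h_1\geq2$, raising $h_1$ by one costs at most $2/(k-h_1)^2<18/k^2$. Otherwise $k=2$, and a new part costs $4/k^2$. Together with $c(1)=1/(k-1)$, this proves the first claim.

By convexity, the sum in the second claim is at least $r^2/(rk-h)$. For $r=2$,
\[
\frac4{2k-h}-\frac1{k-h}=\frac{2k-3h}{(2k-h)(k-h)}\geq\frac{2k-3h}{2k^2}.
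\]
For $r\geq3$, with $\beta=h/k<2/3$,
\[
\frac{r^2}{rk-h}-\frac1{k-h}\geq\frac1k\Bigl(r+\beta-\frac1{1-\beta}\Bigr)\geq\frac{r-7/3}{k}\geq\frac{2r}{9k}.
\]
Both bounds imply the claim.
\end{IEEEproof}

For the rest of this subsection, fix integers $a\geq1$ and $b\in\{a,a+1\}$ with $N\eqdef q-b>0$. Fix also a real number $0\leq m_0\leq N$, with $m_0=0$ if $b=a$, such that
\begin{equation}
\label{eq:budget}
t\leq(N-m_0)c(a)+m_0c(a+1).
\end{equation}
Informally, the channels suffice at best to join $a$ letters to $N$ others, and one more letter to $m_0$ of those. Put $\kappa\eqdef1+k/a$.

Given $\cI$, list the letters as $\sigma_1,\dots,\sigma_q$ in order of non-increasing degree. Let $A\eqdef\{\sigma_1,\dots,\sigma_b\}$, $X\eqdef\Sigma\setminus A$, and $d(v)\eqdef|\Gamma(v)\cap X|$. Define
\[
M\eqdef\sum_{j=1}^a(N-d(\sigma_j)),\qquad
m\eqdef\begin{cases}d(\sigma_{a+1})&b=a+1,\\0&b=a.\end{cases}
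\]
For $x\in X$, define
\[
h(x)\eqdef|\Gamma(x)\cap A|,\qquad
w(x)\eqdef\sum_{i:\,x\in I_i}\frac1{k-|I_i\cap A|},\qquad
\eta(x)\eqdef k^2\bigl(w(x)-c(h(x))\bigr).
\]
The numbers $|I_i\cap A|$ in this sum add up to at least $h(x)$, and $c$ is increasing, so $\eta(x)\geq0$.

\begin{lemma}
\label{lem:count}
We have
\[
(m-m_0)^++\sum_{x\in X}\eta(x)=O\bigl(\kappa M+(m-m_0)^-\bigr).
\]
\end{lemma}
\begin{IEEEproof}
Let $h'(x)=a+1$ if $b=a+1$ and $x$ is adjacent to $\sigma_{a+1}$, and $h'(x)=a$ otherwise. Then $h'(x)\geq h(x)$ and $\sum_{x\in X}(h'(x)-h(x))=M$. By Lemma~\ref{lem:cost},
\[
k^2\bigl(c(h'(x))-c(h(x))\bigr)=O\bigl(\kappa(h'(x)-h(x))\bigr).
\]
Indeed, for $h(x)\geq1$ this is the bound on the increments, and for $h(x)=0$ it reads $k^2c(a)=O(a+k)$. Each channel contributes at most $1$ to $\sum_{x\in X}w(x)$, so
\[
k^2t\geq k^2\sum_{x\in X}w(x)\geq k^2\bigl((N-m)c(a)+mc(a+1)\bigr)+\sum_{x\in X}\eta(x)-O(\kappa M).
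\]
Comparing with~\eqref{eq:budget} gives $k^2(c(a+1)-c(a))(m-m_0)+\sum_x\eta(x)\leq O(\kappa M)$. The coefficient of $m-m_0$ lies between $1$ and $18$, and the claim follows.
\end{IEEEproof}

Now let $z>0$, and put $L\eqdef zN$, $y\eqdef z(m-m_0)$, and $Y\eqdef\{x\in X:z\deg x>1/10\}$. We shall apply Lemma~\ref{lem:sum} with $B=X\setminus Y$. In view of~\eqref{eq:crude}, the \emph{losses} and the \emph{gain} of $\cI$, relative to the configuration described after~\eqref{eq:budget}, are
\[
D_1\eqdef\sum_{j=1}^a\bigl(e^L-e^{zd(\sigma_j)}\bigr),\qquad
D_2\eqdef(e^{zm_0}-e^{zm})^+,\qquad
F\eqdef(e^{zm}-e^{zm_0})^++\sum_{x\in Y}e^{z\deg x}.
\]
Let $u\eqdef z\max_{v\in A}(N-d(v))$, so $0\leq u\leq L$. Since $1-e^{-\alpha}\geq\alpha/(1+\alpha)$ for $\alpha\geq0$,
\begin{equation}
\label{eq:loss}
zM\leq(1+u)e^{-L}D_1,\qquad y^-\leq(1+y^-)e^{-zm_0}D_2.
\end{equation}

\begin{lemma}
\label{lem:gain}
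There is an absolute constant $C_0\geq10$ with the following property. Assume that $z(a+k)\leq1/C_0$, that $z(N-m_0)\geq C_0\kappa$, and, if $b=a+1$, that $zm_0\geq C_0$. Then $F\leq(D_1+D_2)/4$.
\end{lemma}
\begin{IEEEproof}
A letter $v\in A$ attaining $u$ has $z\deg v\leq z(d(v)+a)\leq L-u+1$. By the ordering of the letters, the same bound holds for $\sigma_b$ and for every letter of $X$. In particular,
\begin{equation}
\label{eq:zm}
L-u\leq zm\leq L-u+1\qquad\text{if $b=a+1$.}
\end{equation}
We use three times the elementary estimate
\begin{equation}
\label{eq:elem}
\frac{(1+\alpha)e^{-\alpha}}{1+\beta}=\frac{(1+\alpha)^2e^{-\alpha}}{(1+\alpha)(1+\beta)}\leq\frac{2}{1+\alpha+\beta},\qquad\alpha,\beta\geq0.
\end{equation}

Consider the first term of $F$. If it is non-zero, then $y>0$ and $b=a+1$. In this case $y=O(\kappa zM)$ by Lemma~\ref{lem:count}, and $u+y\geq z(N-m_0)$ by~\eqref{eq:zm}. Using~\eqref{eq:loss}--\eqref{eq:elem},
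\[
e^{zm}(1-e^{-y})=O\Bigl(\frac{e^{L-u}y}{1+y}\Bigr)
=O\Bigl(\kappa D_1\frac{(1+u)e^{-u}}{1+y}\Bigr)
=O\Bigl(\frac{\kappa D_1}{z(N-m_0)}\Bigr)=O(D_1/C_0).
\]

Next, let $x\in Y$. Then $k^2w(x)\geq kr(x)\geq\deg x>C_0(a+k)/10$, whereas $k^2c(h(x))=O(a+k)$. For large $C_0$ it follows that $\deg x\leq2\eta(x)$. The function $\varphi(\alpha)\eqdef e^\alpha/(1+\alpha)$ is increasing for $\alpha\geq0$, so
\[
e^{z\deg x}=(1+z\deg x)\varphi(z\deg x)\leq22z\eta(x)\varphi(L-u+1).
\]
By Lemma~\ref{lem:count}, the sum over $Y$ is therefore $O\bigl(\varphi(L-u)(\kappa zM+y^-)\bigr)$. Since $L\geq C_0\kappa$,
\[
\varphi(L-u)\kappa zM\leq\kappa D_1\frac{(1+u)e^{-u}}{1+L-u}\leq\frac{2\kappa D_1}{L}\leq\frac{2D_1}{C_0}.
\]
If $y^->0$, then $b=a+1$ and $L-u\leq zm=zm_0-y^-$, whence
\[
\varphi(L-u)y^-\leq D_2\frac{(1+y^-)e^{-y^-}}{1+zm}\leq\frac{2D_2}{zm_0}\leq\frac{2D_2}{C_0}.
\]
Thus $F=O((D_1+D_2)/C_0)$, and we choose $C_0$ large enough.
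\end{IEEEproof}

\subsection{Extended sunflowers}

\begin{definition}
Let $a,p\geq1$ and $0\leq s<t$ be integers, with $p\geq2$ if $s>0$. An \emph{extended $(a,p,t,s)$-sunflower} is a sequence of $t$ channels of size $k=a+p$ in which:
\begin{enumerate}
\item $a$ letters, the \emph{core}, lie in every channel;
\item if $s>0$, one further letter lies in exactly $s$ channels;
\item every other letter in use lies in exactly one channel.
\end{enumerate}
The letters of the third kind in a channel form its \emph{petal}.
\end{definition}

For $s=0$ this is the uniform $(a,p,t)$-sunflower of~\cite{YS}. Let $\chi=0$ if $s=0$ and $\chi=1$ otherwise, and put $b=a+\chi$. An extended sunflower uses $b+tp-s$ letters.

\begin{example}
The sequence $(\{1,2,3,4\},\{1,2,5,6\},\{1,7,8,9\})$ is an extended $(1,3,3,2)$-sunflower. It uses $9$ letters, while the uniform sunflowers with $k=4$, $t=3$, and core sizes $1$ and $2$ use $10$ and $8$ letters.
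\end{example}

An independent set of its pairs graph is a single core letter, or a set with at most one letter from each petal, or the further letter together with at most one letter from each of the $t-s$ petals it misses. Its polynomial is therefore
\begin{equation}
\label{eq:poly}
(1-pz)^{t-s}\bigl((1-(p-1)z)^s-\chi z\bigr)-az.
\end{equation}
On $(0,1/p)$, this vanishes exactly when
\begin{equation}
\label{eq:root}
\frac1z=\frac{a}{(1-pz)^{t-s}(1-(p-1)z)^s}+\frac{\chi}{(1-(p-1)z)^s}.
\end{equation}
The left side decreases from infinity and the right side increases to infinity, so there is exactly one root in this interval. We can now state the main result.

\begin{theorem}
\label{th:main}
There is an absolute constant $C$ with the following property. Let $a,p,t,s$ be parameters of an extended sunflower, and put $k=a+p$, $q=b+tp-s$, and $\gamma=2-3b/k$. Assume that
\begin{equation}
\label{eq:H1}
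a\Bigl(1-\frac st\Bigr)\ln t\geq Ck
\end{equation}
and
\begin{equation}
\label{eq:H2}
\gamma\geq\begin{cases}Ct^{-1}\ln^2t&s=0,\\ Ct^{-s/(2t)}\ln t&s>0.\end{cases}
\end{equation}
Let $z$ be the root of~\eqref{eq:poly} in $(0,1/p)$. Then every sequence $\cI$ of $t$ channels of size $k$ over $[q]$ satisfies
\[
\ccap(\cI)\leq\log_q\frac1z,
\]
with equality if and only if $\cI$ is an extended $(a,p,t,s)$-sunflower.
\end{theorem}

\begin{IEEEproof}
The extended sunflower attains the bound by Theorem~\ref{th:formula}. We take $\cI$ with $\lambda(P_\cI)\geq1/z$ and show that it is such a sunflower. By~\eqref{eq:H1} we have $\ln t\geq C$. Below, $o(1)$ denotes a quantity that tends to $0$ as $C\to\infty$, uniformly in all the parameters.

\emph{Step 1: the size of $z$.} Put $N=q-b=tp-s$, $m_0=s(p-1)$, $L=zN$, and $\delta=kz$. Since $\gamma>0$, we have $k-b>k/3$ and $tk/3<N\leq tk$. From~\eqref{eq:root} we get $aze^L\leq1$. Hence $Le^L\leq N/a\leq t\ln t$ by~\eqref{eq:H1}, so that
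\[
L\leq\ln t,\qquad\delta\leq\frac{3\ln t}{t},\qquad t\delta^2=o(1).
\]
Let $g(n)\eqdef-\ln(1-nz)-nz$. For $0\leq n\leq k$ this function is non-negative and increasing, with $g(0)=0$ and $g'(n)=O(z\delta)$. Equation~\eqref{eq:root} becomes
\begin{equation}
\label{eq:ref}
\frac1z=ae^{L+g_1}+\chi e^{zm_0+g_2},\qquad
g_1\eqdef(t-s)g(p)+sg(p-1),\quad g_2\eqdef sg(p-1),
\end{equation}
where $0\leq g_2\leq g_1=O(t\delta^2)=o(1)$. In particular $1/z\leq4ae^L$, which gives
\begin{equation}
\label{eq:L}
Le^L\geq\frac{tk}{12a},\qquad\text{and hence}\qquad L\geq\frac34\ln t.
\end{equation}
If $s>0$, then $p-1=k-b>b/2\geq1$, so $p\geq3$ and
\begin{equation}
\label{eq:m0}
zm_0\geq\frac{s(p-1)}{tp}L\geq\frac{s\ln t}{2t}.
\end{equation}

By Lemma~\ref{lem:cost} we have $c(a)=1/p$, and $c(a+1)=1/(p-1)$ if $s>0$. As $N-m_0=p(t-s)$, condition~\eqref{eq:budget} holds with equality, and we adopt the notation of the previous subsection. Here $\kappa\leq2k/a=O(\ln t)$. The hypotheses of Lemma~\ref{lem:gain} hold for large $C$. Indeed, $z(a+k)\leq2\delta=o(1)$. Next, $z(N-m_0)\geq(1-s/t)L\geq3C\kappa/8$ by~\eqref{eq:H1} and~\eqref{eq:L}. Finally, if $s>0$, then $e^{zm_0}\geq(C/2)\ln t$ by~\eqref{eq:H2}, \eqref{eq:m0}, and $\gamma<2$. We take $B=X\setminus Y$.

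\emph{Step 2: a finer estimate of $R(v)$.} The error in~\eqref{eq:crude} is too large for an exact result. We replace it by one that vanishes for the extended sunflower. Call $x\in X$ \emph{private} if $r(x)=1$ and \emph{shared} if $r(x)\geq2$. Let $n_i$ be the number of private letters in $I_i$, and let $E$ be the sum of $r(x)$ over the shared letters. Since $h(x)\leq b$, the second part of Lemma~\ref{lem:cost} gives $\eta(x)\geq\gamma kr(x)/9$ for each shared $x$. Lemma~\ref{lem:count} then yields
\begin{equation}
\label{eq:E}
\delta E=O\Bigl(\frac{\kappa zM+y^-}{\gamma}\Bigr),\qquad y^+=O(\kappa zM).
\end{equation}

All private letters lie in $B$. Let $v\in A$, and remove the shared letters one at a time from $B$, and likewise from $B\setminus\Gamma(v)$. By Lemma~\ref{lem:ratio}, removing $x$ raises $\ln\mu$ by $z+O(z\delta r(x))$. What remains of $B$ consists of isolated unused letters and disjoint cliques of sizes $n_1,\dots,n_t$, with no edges between them. What remains of $B\setminus\Gamma(v)$ is the same, without the cliques of the channels containing $v$. A clique of size $n$ has polynomial $1-nz$, and therefore
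\begin{equation}
\label{eq:fine}
\ln R(v)\leq zd(v)+\sum_{i:\,v\in I_i}g(n_i)+O(z\delta E).
\end{equation}

Let $J$ be the set of indices of the channels containing $\sigma_{a+1}$ if $s>0$, and let $J=\emptyset$ if $s=0$. Put $n_i^*=p-1$ for $i\in J$, and $n_i^*=p$ otherwise. If $n_i>n_i^*$, then at least $n_i-n_i^*$ of $\sigma_1,\dots,\sigma_a$ are absent from $I_i$. Each of them is non-adjacent to all $n_i>k/3$ private letters of $I_i$. Thus
\[
\sum_{i=1}^t(n_i-n_i^*)^+\leq3M/k.
\]
Counting incidences between letters and channels gives $tk\leq at+|J|+N+E$. Also, each channel indexed by $J$ contains at least $p-1$ letters of $X$, so $m\geq|J|(p-1)-E$. These two inequalities say that
\[
s-|J|\leq E,\qquad(|J|-s)(p-1)\leq m-m_0+E.
\]
Since $g$ is increasing, $g'=O(z\delta)$, and $g(p-1)=O(z\delta(p-1))$, we conclude that
\begin{align*}
\sum_{i=1}^tg(n_i)&\leq g_1+O(z\delta E+z^2M),\\
\sum_{i\in J}g(n_i)&\leq g_2+O(z\delta E+z^2M+\delta y^+).
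\end{align*}
These error terms are $o(1)$, because $E\leq tk$, $M\leq tk^2$, and $y^+\leq L$.

\emph{Step 3: summation.} In~\eqref{eq:fine}, use the first of the last two bounds for $\sigma_1,\dots,\sigma_a$ (recall that $g\geq0$), and the second for $\sigma_{a+1}$ if $s>0$. For $x\in Y$, \eqref{eq:crude} gives $R(x)\leq2e^{z\deg x}$. Summing,
\[
\sum_{v\notin B}R(v)\leq e^{g_1}(ae^L-D_1)+\chi e^{zm+g_2}+2\sum_{x\in Y}e^{z\deg x}+\xi,
\]
where $\xi=O\bigl(ae^L(z\delta E+z^2M)+e^L\delta y^+\bigr)$. Since $1\leq e^{g_2}\leq e^{g_1}\leq2$, equation~\eqref{eq:ref} and Lemma~\ref{lem:gain} give
\begin{equation}
\label{eq:total}
\sum_{v\notin B}R(v)\leq\frac1z-D_1-D_2+2F+\xi\leq\frac1z-\frac{D_1+D_2}2+\xi.
\end{equation}
By $aze^L\leq1$ and~\eqref{eq:E},
\[
\xi=O(\delta E+zM+\kappa y^+)=O\Bigl(\Bigl(\frac1\gamma+\kappa\Bigr)\kappa zM+\frac{y^-}\gamma\Bigr).
\]
We have $u,y^-\leq L\leq\ln t$. So~\eqref{eq:loss} and~\eqref{eq:L} give $\kappa zM=O(D_1t^{-1}\ln^2t)$. If $s=0$ then $y^-=0$, and otherwise~\eqref{eq:loss} and~\eqref{eq:m0} give $y^-=O(D_2t^{-s/(2t)}\ln t)$. Both cases of~\eqref{eq:H2} imply $\gamma\geq Ct^{-1}\ln^2t$, because $\sqrt t\geq\ln t$. Consequently, for large $C$,
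\[
\xi=O\Bigl(\Bigl(\frac1C+\frac{\ln^3t}{t}\Bigr)D_1+\frac{D_2}C\Bigr)\leq\frac{D_1+D_2}4.
\]

If $D_1+D_2>0$, then~\eqref{eq:total} and Lemma~\ref{lem:sum} contradict $\lambda(P_\cI)\geq1/z$. Hence $M=0$ and $y^-=0$, and~\eqref{eq:E} gives $E=0$ and $m=m_0$. Every letter of $X$ is thus private and adjacent to $\sigma_1,\dots,\sigma_a$. Each channel contains a letter of $X$, so it contains $\sigma_1,\dots,\sigma_a$. Finally, if $s>0$, then $|J|(p-1)=m=s(p-1)$, so $\sigma_{a+1}$ lies in exactly $s$ channels. This is an extended $(a,p,t,s)$-sunflower.
\end{IEEEproof}

If a pairs graph has clique number $k$, then its channels have size at most $k$, and the pairs graph of an extended sunflower has clique number exactly $k$. For the parameters it covers, Theorem~\ref{th:main} therefore gives the best possible upper bound in the setting of~\cite[Th.~11]{YS} as well.

Condition~\eqref{eq:H2} excludes $3b\geq2k$, and it excludes small positive values of $s$. Neither exclusion can be dropped.

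\begin{theorem}
\label{th:sharp}
In each of the following cases, an extended $(a,p,t,s)$-sunflower is not optimal over the $b+tp-s$ letters it uses:
\begin{enumerate}
\item $3b\geq2k$, and either $s\geq3$, or $s=0$ and $t\geq3$;
\item $p\geq2$, $s=p+1$, and $t$ is sufficiently large in terms of $k$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
It suffices to find a sequence over the same letters whose polynomial is negative at the root $z$ of~\eqref{eq:poly}.

In the first case, at least three channels contain all $b$ non-petal letters. Take two of them, with petals $Q_1,Q_2$ of size $k-b$, and split the $b$ letters as evenly as possible into $A_1,A_2$. Replace the two channels by $A_1\cup Q_1\cup Q_2$ and $A_2\cup Q_1\cup Q_2$. Their sizes are at most $\lceil b/2\rceil+2(k-b)\leq k$. The only change to the pairs graph is that $Q_1\cup Q_2$ becomes a clique. In the product over all petals in~\eqref{eq:poly}, the factor $(1-(k-b)z)^2$ becomes the smaller $1-2(k-b)z$, and the other terms are unchanged.

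In the second case there are $a+(t-1)p$ letters. Take a uniform $(a,p,t-1)$-sunflower, and add a channel made of $a-1$ core letters and $p+1$ letters meeting exactly $p$ petals. For both sequences the polynomial has the form $(1-pz)^{t-p-1}\mu_H(z)-az$, where $H$ is a graph on $p^2$ vertices. For the extended sunflower $H$ has $(p+1)\binom p2$ edges. For the new sequence it has $p\binom p2+\binom{p+1}2-1$ edges, which is $p-1$ more. Thus $\mu_H(z)$ drops by $(p-1)z^2+O(z^3)$, with a constant depending on $p$. This is positive for large $t$, since $z\to0$ as $t\to\infty$.
\end{IEEEproof}

\begin{corollary}
\label{cor:most}
The following statements hold.
\begin{enumerate}
\item For all sufficiently large $t$ and all $k\geq2$, Theorem~\ref{th:main} determines $\lambda(q,k,t)$ for all but an $O(1/k+\ln\ln t/\ln t)$ fraction of the integers $q$ between $tk/3$ and $tk$.
\item For fixed $k\geq4$ and $t\to\infty$, it does so for all but $o(t)$ of the integers $q$ between $(\lfloor k/3\rfloor+1)t$ and $(k-1)t$.
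\item For fixed $1\leq a<k$ and all sufficiently large $t$, the uniform $(a,k-a,t)$-sunflower is optimal over the letters it uses if and only if $3a<2k$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Distinct pairs $(a,s)$ with $1\leq s<t$ give distinct values $q=a+1+t(k-a)-s$. There are $2k/3-O(1+k/\ln t)$ values $a\geq1$ with $2-3(a+1)/k\geq1/\ln t$, and they give $tk/3\leq q\leq tk$. For each of them, condition~\eqref{eq:H2} fails for $O(t\ln\ln t/\ln t)$ values of $s$, and condition~\eqref{eq:H1} fails for at most $t\min\{1,Ck/(a\ln t)\}$ values. Summing over $a\leq k$ gives $O(tk\ln\ln t/\ln t)$ failures, which proves the first claim. For fixed $k$ and large $t$, the values of $a$ considered are those with $k-a-1\geq\lfloor k/3\rfloor+1$, which proves the second. The third follows from Theorems~\ref{th:main} and~\ref{th:sharp} with $s=0$.
\end{IEEEproof}

\section{Bounds on the Maximum Capacity}
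\label{sec:bounds}

For smaller alphabets it pays to spread the letters of large degree over several channels, as in the definition of $c(h)$. Lemma~\ref{lem:gain} still applies, and with~\eqref{eq:crude} it gives an upper bound that a direct construction nearly meets.

\begin{theorem}
\label{th:small}
There is an absolute constant $C$ with the following property. Assume $q\leq tk/2$ and $\rho\eqdef q^2/(tk^2)\geq C$. Let $a$ be the least positive integer with $(q-a-1)c(a+1)\geq t$, and put
\[
N=q-a-1,\qquad m_*=\frac{t-Nc(a)}{c(a+1)-c(a)}.
\]
Let $z_*$ be the positive solution of $z(ae^{zN}+e^{zm_*})=1$. Then
\[
\lambda(q,k,t)=\frac1{z_*}+O\Bigl(\frac q\rho+\frac{\rho}{\ln^2\rho}\Bigr).
\]
If, in addition, $(1-m_*/N)\ln\rho\geq C$, then the error is $O(q/\rho)$.
\end{theorem}

\begin{IEEEproof}
Again $o(1)$ refers to $C\to\infty$. Since $c(h)\geq h/k^2$, the integer $a$ exists and $a+1\leq q/2$. We have $Nc(a)\leq t$, by minimality if $a\geq2$, and by $q\leq tk/2\leq t(k-1)$ if $a=1$. Hence $0\leq m_*\leq N$ and $a\leq2q/\rho$. Also $c(a+1)\geq t/N>2/k$, which forces $a+1>k/2$. Thus $\kappa\leq5$, and Lemma~\ref{lem:cost} gives $a=\Theta(q/\rho)$.

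Put $L_*=z_*N$ and $\epsilon=z_*^2tk^2$. The equation for $z_*$ gives
\begin{equation}
\label{eq:half}
\frac12\leq az_*e^{L_*}\leq1.
\end{equation}
So $L_*e^{L_*}=\Theta(\rho)$, and
\[
L_*=(1+o(1))\ln\rho,\qquad\epsilon=\Theta(L_*^2/\rho)=o(1),\qquad z_*(a+k)=O(\epsilon).
\]
Let $K$ be a large absolute constant, chosen after $C_0$ and before $C$. Every value of $z$ used below lies between $z_*/2$ and $2z_*$, so the constants in the terms $O(\epsilon)$ do not depend on $K$. We may assume $K\epsilon\leq1$.

We begin with the lower bound. To join $h$ letters to $n$ others, split the $h$ letters according to a partition $h_1+\dots+h_r$ attaining $c(h)$, and use $\lceil n/(k-h_j)\rceil$ channels for the $j$th part. Since $r\leq kc(h)$, this takes at most $(n+k)c(h)$ channels, and it takes none if $n=0$. Let $n_0=(\lfloor N-m_*\rfloor-k)^+$ and $n_1=(\lfloor m_*\rfloor-k)^+$. Join $a$ letters to $n_0$ others, and join the same $a$ letters and one more to a further $n_1$ letters. This uses at most $q$ letters, and at most $(N-m_*)c(a)+m_*c(a+1)=t$ channels. The pairs graph contains the bipartite graph $H$ formed by these pairs, for which
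\[
\mu_H(z)=(1-z)^{n_0+n_1}-(1-z)\bigl(1-(1-z)^a\bigr)-z(1-z)^{n_0}.
\]
At $z=z_*+K\epsilon/N$, using~\eqref{eq:half},
\[
1-\frac{\mu_H(z)}{(1-z)^{n_0+n_1}}\geq e^{-O(\epsilon)}z\bigl(ae^{zN}+e^{zm_*}\bigr)\geq e^{-O(\epsilon)}\Bigl(1+\frac{K\epsilon}2\Bigr)>1.
\]
Hence $\mu_H(z)<0$. Since $\epsilon/(Nz_*^2)=tk^2/N=O(q/\rho)$, we get $\lambda(q,k,t)\geq1/z=1/z_*-O(q/\rho)$.

For the upper bound, let $\cI$ be arbitrary, and assume first that $(1-m_*/N)\ln\rho\geq C$. Take $z=z_*-K\epsilon/N$, $b=a+1$, and $m_0=\max\{m_*,C_0/z\}$. Then~\eqref{eq:budget} and the hypotheses of Lemma~\ref{lem:gain} hold. With $B=X\setminus Y$, that lemma, \eqref{eq:crude}, and~\eqref{eq:half} give
\begin{align*}
z\sum_{v\notin B}R(v)&\leq e^{O(\epsilon)}z\bigl(ae^{zN}+e^{zm_0}-D_1-D_2+F\bigr)\\
&\leq e^{O(\epsilon)}z_*\bigl(ae^{L_*-K\epsilon}+e^{z_*m_*}+e^{C_0}\bigr)
\leq e^{O(\epsilon)}\Bigl(1-\frac{K\epsilon}4+O(\epsilon)\Bigr)<1.
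\end{align*}
By Lemma~\ref{lem:sum}, $\lambda(P_\cI)<1/z=1/z_*+O(q/\rho)$.

Without the additional assumption, take $z=z_*-K(\epsilon+1/a)/N$, and apply Lemma~\ref{lem:gain} with $(a+1,a+2,N-1,C_0/z)$ in place of $(a,b,N,m_0)$. Condition~\eqref{eq:budget} holds because $t\leq Nc(a+1)$ and $k^2c(a+1)=O(a)\leq C_0/z$. The hypotheses of the lemma hold because $z(a+k)=o(1)$ and $zN$ is large. As before,
\[
z\sum_{v\notin B}R(v)\leq e^{O(\epsilon)}z(a+2)e^{zN}\leq\exp\Bigl(O(\epsilon)+\frac2a-K\Bigl(\epsilon+\frac1a\Bigr)\Bigr)<1.
\]
Thus $\lambda(P_\cI)<1/z$. The additional error is $O(1/(aNz_*^2))=O(\rho/\ln^2\rho)$.
\end{IEEEproof}

Away from the two ends of the range, the result has a closed form.

\begin{corollary}
Let $\tau=q^2/(t\lfloor k^2/4\rfloor)$. If $\tau\to\infty$ and $q=o(tk)$, with $k\geq2$ varying arbitrarily, then
\[
\lambda(q,k,t)=\frac{q}{\ln\tau-\ln\ln\tau+o(1)}.
\]
\end{corollary}
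\begin{IEEEproof}
Put $Q=\lfloor k^2/4\rfloor$. Since $h_j(k-h_j)\leq Q$, with equality for $h_j=\lfloor k/2\rfloor$, we have $h/Q\leq c(h)\leq h/Q+2/k$. In Theorem~\ref{th:small}, $c(a)\leq t/N\leq c(a+1)$ and $N=q-O(q/\rho)$. Hence $a=(1+o(1))tQ/q\to\infty$ and $L_*e^{L_*}=(1+o(1))\tau$, so $L_*=\ln\tau-\ln\ln\tau+o(1)$. Finally, $1/z_*=N/L_*$, and both error terms of the theorem are $o(q/L_*^2)$.
\end{IEEEproof}

\section{Conclusion}
\label{sec:conc}

We studied how the size of the alphabet limits the capacity of $t$ coloring channels of size $k$. Table~\ref{tab:summary} places our results next to those of~\cite{YGS} for large $t$.

Several cases are not settled here. Condition~\eqref{eq:H1} leaves out cores smaller than $Ck/\ln t$ and values of $s$ close to $t$. In particular, we do not prove the conjecture of~\cite{BCWY} for unlimited alphabets. Condition~\eqref{eq:H2} leaves out small positive $s$, and values of $b$ close to or above $2k/3$. Theorem~\ref{th:sharp} shows that other sequences can win there, and it would be interesting to identify the best ones. Finally, we have not optimized the constant $C$, and our proofs need many channels. The alphabet of the $20$ amino acids calls for other methods.

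\begin{table}[ht]
\caption{The maximum growth rate $\lambda(q,k,t)$ for large $t$, where $\rho=q^2/(tk^2)$}
\label{tab:summary}
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{llll}
\hline\hline
Alphabet size & Further conditions & Result & Location\\
\hline
$q\geq1+(k-1)t$ & $t\geq\max\{2^{14},2^{k-1}\}$ & exact, sunflower with core size $1$ & \cite[Th.~11]{YGS}\\
$tk/3<q\leq1+(k-1)t$ & \eqref{eq:H1} and~\eqref{eq:H2} & exact, extended sunflower & Theorem~\ref{th:main}\\
$q\leq tk/2$ & $\rho\geq C$ & additive error $O(q/\rho+\rho/\ln^2\rho)$ & Theorem~\ref{th:small}\\
certain $q=O(\sqrt t)$ & $k\geq3$ fixed & exact, block designs & \cite[Ths.~8, 10]{YGS}\\
\hline\hline
\end{tabular}
\end{table}

\begin{thebibliography}{9}
\bibitem{BCWY} J.~Bariffi, T.~Cohen, A.~Wachter-Zeh, and E.~Yaakobi, ``Capacity and reconstructibility of coloring channels,'' arXiv:2612.27023, 2026.
\bibitem{BWY} J.~Bariffi, A.~Wachter-Zeh, and E.~Yaakobi, ``Sequence reconstruction over coloring channels for protein identification,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2025.
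\bibitem{CF} P.~Cartier and D.~Foata, \emph{Probl\`emes combinatoires de commutation et r\'earrangements}, Lecture Notes in Mathematics, vol.~85. Springer, 1969.
\bibitem{Gub} V.~Gubarev, ``$PC$-polynomial of graph,'' arXiv:1808.03932, 2018.
\bibitem{Lev} V.~I. Levenshtein, ``Efficient reconstruction of sequences,'' \emph{IEEE Trans. Inf. Theory}, vol.~47, no.~1, pp.~2--22, 2001.
\bibitem{SS} A.~D. Scott and A.~D. Sokal, ``The repulsive lattice gas, the independent-set polynomial, and the Lov\'asz local lemma,'' \emph{J. Stat. Phys.}, vol.~118, pp.~1151--1261, 2005.
\bibitem{She} J.~B. Shearer, ``On a problem of Spencer,'' \emph{Combinatorica}, vol.~5, pp.~241--245, 1985.
\bibitem{YGS} W.~Yu, G.~Ge, and M.~Schwartz, ``On the maximum capacity of coloring channel sequences,'' arXiv:2612.29650, 2026.
\bibitem{YS} W.~Yu and M.~Schwartz, ``On the capacity of sequences of coloring channels,'' arXiv:2604.08234, 2026.
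\end{thebibliography}

\end{document}
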